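# Robust undecidability and positive-measure discontinuity of equilibrium payoffs in three-player discounted repeated games

Claude

*Autonomous unpublished manuscript*

**Keywords:** Game theory; Repeated games; Subgame-perfect equilibria; Genericity; Computability; Automaton

## Abstract

Algorithms for discounted repeated games return approximate equilibria. One may hope that these describe the exact equilibrium payoff set except in knife-edge games. We show that this fails for three-player games with perfectly monitored actions, mixed strategies and no public correlation. Around every discount factor in $(0,1)$ we construct an interval $I$ and finite action sets with the following property. Every effectively closed subset of $I$ is, for an *open set* of stage-games, exactly the set of discount factors in $I$ at which a high total payoff is attainable in subgame-perfect equilibrium. Elsewhere in $I$, the best total payoff is lower by a constant. Hence the equilibrium payoff set is discontinuous on a set of games of positive Lebesgue measure, and approximating it is undecidable even when the answer is promised to be the same on a whole ball of games. On an open set of games, all exact finite-automaton equilibria miss the optimum by a constant. With public correlation, in contrast, the payoff set is continuous and computable for almost every game and discount factor.

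## 1. Introduction

Which payoffs can be sustained in a repeated game at a given discount factor? Abreu, Pearce and Stacchetti [2] characterized the set of subgame-perfect equilibrium (SPE) payoffs as the largest fixed point of an operator on sets. For pure strategies with public correlation, Judd et al. [4] compute inner and outer bounds on this set, and Abreu and Sannikov [5] show that it is a polygon when there are two players.

Burkov and Chaib-draa [1] took up the case of mixed strategies. Without public correlation, their algorithm ASPEQ returns a nonempty set of approximate equilibria, implemented by finite automata as in Kalai and Stanford [6]. To reach *all* equilibria they add public correlation, and they leave the completeness of that extension unproved.

Exact equilibrium problems in dynamic games are known to be hard. Ummels and Wojtczak [8] prove undecidability for multiplayer stochastic games with undiscounted objectives. In discounted games on graphs, the constrained existence of an SPE is co-recursively enumerable and at least as hard as the target discounted-sum problem [9]. Gan and Majumdar [7] show that optimal correlated equilibria of stochastic games are hard to approximate unless the incentive constraints are relaxed.

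Such results concern specially chosen payoffs, and there are reasons to expect typical games to behave better. In finite games, the equilibrium correspondence is continuous outside a null set [10]. Stationary equilibria of almost all discounted stochastic games are regular [11]. The SPE payoff correspondence is upper hemicontinuous, so it is continuous on a residual set [12]. In verification, undecidability often disappears once robustness to noise is required [13].

We show that, without public correlation, neither discarding a null set of games nor requiring robustness removes the difficulty. Our main theorem (Theorem 1) programs three-player repeated games so that they compute *exactly*, even after every payoff and the discount factor have been slightly perturbed. It has three consequences.

1. The SPE payoff set is discontinuous on a set of games of positive measure. No algorithm that reads finitely many digits of its input approximates it for almost every game.
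2. Approximating the best total SPE payoff is undecidable even on open balls of games.
3. On an open set of games, exact finite-automaton equilibria do not approximate the best equilibrium.

These statements hold near every discount factor, with action sets and an error constant that depend on that discount factor. Theorem 2 is a short complement: public correlation restores continuity and computability almost everywhere.

The closest structural results are examples in which equilibrium payoffs are not monotone in the discount factor [14,15] or form fractals [16]. A gap between bounded and unbounded memory is known under imperfect monitoring [17]. We know of no earlier example of discontinuity on a set of positive measure, or of undecidability on open sets of games.

## 2. Example and motivation

Consider the prisoner's dilemma used in [1].

| | C | D |
|---|---|---|
| **C** | 2, 2 | −1, 3 |
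| **D** | 3, −1 | 0, 0 |

The profile $(2,2)$ is an SPE payoff exactly when $\gamma\ge1/3$. Finitely many digits of $\gamma$ settle the question unless $\gamma$ is at the threshold. We will replace this threshold by an arbitrary effectively closed set, such as a Cantor set of positive measure, which does not move when payoffs are perturbed.

The main idea is *self-calibration*. Suppose that a profile $a$ should be worth exactly $F$ to player 1, although its stage payoff $f(a)$ has been perturbed. It suffices to promise $(F-f(a))/\gamma$ after $a$. The continuation game can measure $f(a)$, because $a$ can be played again. The profiles that do the measuring are perturbed too, so the construction is circular. We make the circle a contraction.

A second difficulty is that a player whose incentive constraint binds may mix in unwanted actions. We arrange for the resulting errors to have known signs, and we carry out each computation from both sides.

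Three ingredients are borrowed. Polynomial equations are encoded as indifference conditions, as in Datta [18]. Two players with opposite payoffs and outside options pin down a value, as in [8]. Players set one another's payoffs by mixing, as in belief-free equilibria [19].

## 3. Definitions

**Repeated games.** A stage-game has finite action sets $A_i$ and a payoff function $r:A\to\mathbb R^n$. Realized actions are public, but mixing probabilities are not. There is no public correlation until Section 6. The *value* of a strategy profile is
$$v=\mathbb E\sum_{t\ge0}\gamma^t r(a^t),$$
and its *payoff* is $(1-\gamma)v$. Let $U(r,\gamma)$ be the set of SPE payoffs. Let $W(r,\gamma)$ be the largest sum of coordinates of a point of $U(r,\gamma)$.

We use two standard facts [2,3,20].

- **Self-generation.** Let $X$ be bounded. Suppose that each $v\in X$ is a Nash equilibrium payoff of some one-shot game $a\mapsto r(a)+\gamma w(a)$ with all $w(a)\in X$. Then $X$ consists of SPE values.
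- **Compactness.** Strategy profiles form a compact space under pointwise convergence. Values are jointly continuous in the profile, $r$ and $\gamma\in(0,1)$. A limit of SPE of converging games is an SPE of the limit game.

**Effectively closed sets.** For positive integers $n_1,n_2,n_3$, put
$$\mathrm{Sq}(n_1,n_2,n_3)=\{(\theta,\gamma):|n_1\theta-n_2|<1,\ |n_1\gamma-n_3|<1\}.$$
Let $\Omega_e$ be what remains of $(0,1)^2$ after removing all squares listed by program number $e$. The sets $\Omega_e$ are called *effectively closed*. Each has arbitrarily large indices, computable from any one index by padding.

## 4. Continuation promises and schemes

We first describe player 1's continuation promises without reference to the other players' incentives.

A *scheme* has finite sets of rows $J$, columns $K$ and layers $L$, and a finite set of *nodes*. Elements of $J\times K\times L$ are *cells*. Each node $z$ has:

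- a nonempty *block* $J_z\times K_z\times L_z$;
- a sign $s_z(j)\in\{+1,-1\}$ for each $j\in J_z$;
- a successor node $z\cdot a$ for each cell $a$ of its block.

Blocks may overlap. A node $z$ is *private* if $K_z\times L_z\not\subseteq K_{z'}\times L_{z'}$ for every $z'\ne z$. We require every cycle of successors to contain a private node.

Given cell payoffs $f$, a discount factor $\gamma$, distributions $x\in\Delta(K_z)$ and $y\in\Delta(L_z)$, and promises $w_a$, row $j\in J_z$ is worth
$$R_j=\sum_{k,l}x_ky_l\big(f(j,k,l)+\gamma w_{jkl}\big).$$

A *reference solution* at $(f^*,\gamma_0)$ consists of pairwise distinct numbers $t_z$ and full-support distributions $x^z,y^z$ with two properties. First, $R_j=t_z$ for all $j\in J_z$ when $x=x^z$, $y=y^z$ and $w_a=t_{z\cdot a}$. Second, distinct subsets of $L_z$ have distinct $y^z$-probabilities.

Fix a reference solution. A *loose solution* at $(f,\gamma)$ is a family of bounded, possibly empty, sets $V_z\subset\mathbb R$ with the following property. For each $v\in V_z$ there are distributions $x\le2x^z$ and $y$, and promises $w_a\in V_{z\cdot a}$, such that
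$$\text{either } R_j=v \text{ for all } j\in J_z,\quad\text{or } s_z(j)(R_j-v)>0\text{ for all } j\in J_z. \tag{1}$$
The solution is *$\delta$-tight* if the first alternative can always be met with $(v,x,y)$ within $\delta$ of $(t_z,x^z,y^z)$.

## 5. Programming a repeated game

### 5.1. The main theorem

**Theorem 1 (The main theorem).** *For every $\gamma_0\in(0,1)$ there are finite action sets for three players, an open interval $I\ni\gamma_0$, a nonempty open interval $I'\subset(0,1)$, constants $w_0$ and $c>0$, and three distinct action profiles defining*
$$\theta(r)=\frac{r_1(a^\theta)-r_1(\mathbf 0)}{r_1(\mathbf 1)-r_1(\mathbf 0)},$$
*with the following property. For every effectively closed $\Omega\subseteq(0,1)^2$ there is a nonempty open set $O_\Omega$ of payoff functions such that:*

1. *for all $r\in O_\Omega$ and $\gamma\in I$, we have $W(r,\gamma)\ge w_0+c$ if $(\theta(r),\gamma)\in\Omega$, and $W(r,\gamma)\le w_0$ otherwise;*
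2. *for such $r$ and $\gamma$, every SPE with total payoff above $w_0$ has infinitely many distinct continuation values;*
3. *$\theta(O_\Omega)\supseteq I'$, and a rational ball inside $O_\Omega$ can be computed from an index of $\Omega$.*

The proof uses six lemmas. Lemmas 1–3 turn any scheme into an open set of games. Lemmas 4–6 construct and analyze the scheme that we need.

### 5.2. From a scheme to a game

Fix a scheme, a reference solution and a private node $S$. Put $T=1/(1-\gamma_0)$.

**Markers.** Choose weights $p_z(j)>0$ with $\sum_{j\in J_z}p_z(j)=1/2$. Choose distinct *markers* $m_z\in(0,1)$, with $m_S$ the largest, and put $m_*=0$. We require that, for all maps $h:J_z\times L_z\to\{\text{nodes}\}\cup\{*\}$ and $h':J_z\times L_z\to\{\text{nodes}\}$,
$$\sum_{j,l}p_z(j)\,y^z_l\,\big(m_{h(j,l)}-m_{h'(j,l)}\big)=0\quad\Longrightarrow\quad h=h'. \tag{2}$$
A generic choice works. Indeed, if $h\neq h'$, then some monomial $p_z(j)m_{z'}$ has a nonzero coefficient, because distinct subsets of $L_z$ have distinct probabilities.

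**Actions.** Choose constants $B\ll B'\ll G\ll H\ll\Lambda$, each sufficiently large given the scheme, its reference solution and the preceding constants.

Every player has an *exit* action and two *tuning* actions. Player 1 also has the rows and a *tag* $\hat z$ for each node. Player 2 has the columns and player 3 has the layers; these are their *ordinary* actions. Let $\alpha^z$ be the mixed profile in which player 1 plays $\hat z$ with probability $1/2$ and row $j$ with probability $p_z(j)$, while the others play $x^z$ and $y^z$.

For $i\in\{2,3\}$, let $i'$ be the other of these two players. Player $i$ has a *veto* $(z,\chi)$ for each node $z$ and each test $\chi$ in the two families
$$\chi(a)=\alpha^z_1(b)-1[a_1=b],\qquad b\in A_1,$$
$$\chi(a)=G\cdot1[a_1=\hat z]\,\big(\alpha^z_{i'}(b)-1[a_{i'}=b]\big),\qquad b\text{ ordinary}.$$
Every test has mean zero under $\alpha^z$.

**Payoffs.** We define a base game $r^*$. The following profiles are *regular*.

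| Profile | Payoff vector |
|---|---|
| a cell $a$ | $(f^*(a),0,0)$ |
| three tuning actions | $(H,0,0)$ |
| $(\hat z,k,l)$ with $(k,l)\in K_z\times L_z$ | $(t_z-\gamma_0HT,\ n_{zkl},\ -n_{zkl})$ |

Here $n_{zkl}=2m_z-2\gamma_0\sum_jp_z(j)m_{z\cdot(j,k,l)}$, so $|n_{zkl}|\le2$.

At an irregular profile, player $i\in\{2,3\}$ receives $-\Lambda$ for an ordinary or tuning action and $-B$ for exit. Put $m_{z,2}=m_z$ and $m_{z,3}=-m_z$. The veto $(z,\chi)$ pays
$$m_{z,i}+\gamma_0BT+\chi(a)$$
if $a_{i'}$ is ordinary and $a_1$ is not the tag of another node. Otherwise it pays $-B'$.

At an irregular profile, player 1 receives $-B$, with two exceptions. Exit against two tuning actions pays $(H+\gamma_0B)T$. A row $j\in J_z$ against one veto of node $z$ and one ordinary action pays $-s_z(j)\sqrt\Lambda$.

**Basic bounds.** Consider an SPE of $(r^*,\gamma_0)$ with value $v$. Exiting forever gives $v_i\ge-BT$.

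The sum $r_2^*+r_3^*$ is zero at regular profiles and negative elsewhere. Call an irregular profile *costly* if player 2 or 3 uses an ordinary or tuning action. There the sum is at most $-\Lambda/2$. So the expected discounted number of costly profiles is at most $4BT/\Lambda$. Payoffs above 2 for players 2 and 3, and the payoffs $\pm\sqrt\Lambda$, occur only at costly profiles. Therefore
$$v_2,v_3\le2T+1,\qquad |v_1|\le C, \tag{3}$$
where $C$ does not depend on $\Lambda$.

Let $\xi$ be at least the first-period probability that $a_1$ is a tag other than $\hat z$ or that $a_{i'}$ is not ordinary. Vetoing once and then exiting forever gives
$$v_i\ge m_{z,i}+\mathbb E\chi-C_0\xi,\qquad C_0=B'+BT+2. \tag{4}$$
This holds for all tests in the first family. It also holds for the second family when $i'$ uses only ordinary actions. In either case the means of the tests in the family sum to zero, so the largest is nonnegative.

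Call an SPE of the base game *efficient* if $v_2+v_3=0$.

**Lemma 1.** *An efficient SPE either has value $(HT,0,0)$ and tunes forever on its path, or has some node $z$ as its type. In the latter case it starts with $\alpha^z$, has value $(t_z,m_z,-m_z)$, and continues after each cell $a$ of the block with an efficient SPE of type $z\cdot a$.*

*Proof.* All on-path profiles are regular, and all on-path continuations are efficient. In particular, their values for player 1 are at most $HT$. Let $\alpha$ be the first mixed profile.

If someone tunes with positive probability, regularity forces everyone to tune with certainty. Exit then guarantees player 1 the value $HT$, so tuning continues forever.

Suppose that nobody tunes. Let $\pi$ be the total probability of tags. Adding (4) for players 2 and 3, with $b=\hat z$ for any node $z$, gives $0\ge1-2\pi-2C_0\pi$. So some tag $\hat z$ has probability at least a constant $\pi_0>0$ independent of $G$. By regularity, $\alpha_2$ and $\alpha_3$ are supported in $K_z$ and $L_z$. The second family of tests now gives
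$$G\pi_0\sum_{i=2,3}\max_b\big(\alpha^z_i(b)-\alpha_i(b)\big)\le2C_0.$$
Since $G$ is large, $\alpha_i\ge\alpha_i^z/2$ for $i=2,3$. Thus every pair $(k,l)$ in the support has probability at least a constant $\pi_1>0$ that depends only on the reference solution.

For every tag $\hat z'$ in the support, player 1's indifference gives
$$v_1=t_{z'}-\gamma_0\,\mathbb E[HT-w_1\mid\hat z']\le t_{z'},$$
where $w$ is the continuation value. So every efficient SPE that does not tune has $v_1\le\bar t:=\max_z t_z$. If such an SPE followed $\hat z'$ with positive probability, we would have
$$v_1\le\bar t-\gamma_0\pi_1(HT-\bar t)<-BT,$$
which is impossible. Hence every tag in the support is followed by tuning and satisfies $v_1=t_{z'}$.

The numbers $t_{z'}$ are distinct, so $\hat z$ is the only tag used. Now (4) holds with $\xi=0$. Since $v_2+v_3=0$, all tests have mean zero and $v_i=m_{z,i}$. Thus $\alpha=\alpha^z$.

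Finally, fix $k\in K_z$. Let $h(j,l)$ be the type of the continuation after $(j,k,l)$, with $*$ standing for tuning. Column $k$ must give player 2 the value $m_z$. By the definition of $n_{zkl}$, this is the equation in (2) with $h'(j,l)=z\cdot(j,k,l)$. Hence $h=h'$. □

Say that a strategy profile is *near $z$* if its first mixed profile is at distance at most $\kappa$ from $\alpha^z$. Here $\kappa>0$ is small and is chosen after $\Lambda$. A history $a^0,\dots,a^t$ *follows the scheme from $z$* if $a^0$ lies in the block of $z$, $a^1$ lies in the block of $z\cdot a^0$, and so on.

**Lemma 2.** *In every game sufficiently close to $(r^*,\gamma_0)$, an SPE that is near $z$ has the following properties.*

*(a) Player 1's value satisfies (1), where $f$ is $r_1$ restricted to cells, the $w_a$ are his continuation values, and $x\le2x^z$.*

*(b) If $z$ is private, then after every history that follows the scheme from $z$, the continuation is near the node reached.*

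*Proof.* (a) In the base game, against $\alpha^z$, player $i\in\{2,3\}$ can secure $m_{z,i}\ge-1$. Every action other than her actions in the block and her vetoes of node $z$ has expected stage payoff at most $-B$. By (3), it yields less than $-2$ with any SPE continuation. By compactness, these strict comparisons persist for small $\kappa$ and nearby games. So those actions are not used.

Let $x,y$ be the mixed actions of players 2 and 3 conditional on not vetoing. Then $x\le2x^z$. Let $\xi$ be the probability that someone vetoes. Every row $j\in J_z$ is in player 1's support, so
$$v_1=(1-\xi)R_j+\xi Q_j,$$
where $Q_j$ is the value of row $j$ conditional on a veto.

If $\xi=0$, the first alternative of (1) holds. Otherwise, conditional on a veto, exactly one player vetoes with probability at least $1/2$. Since $\Lambda$ is large, (3) gives $s_z(j)(v_1-Q_j)>0$. The identity $(1-\xi)(R_j-v_1)=\xi(v_1-Q_j)$ gives the second alternative.

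(b) First consider the base game. Let $\xi$ be the sum of three probabilities: that player 1 uses a tag other than $\hat z$, that player 2 uses a non-ordinary action, and that player 3 does so. By (4), $v_2+v_3\ge-2C_0\xi$.

Since $z$ is private, every other tag forms a costly profile with some pair in $K_z\times L_z$. A non-ordinary action of player $i$ forms a costly profile with every ordinary action of $i'$. So the first profile is costly with probability at least $\pi_2\xi$, where $\pi_2>0$ depends only on the reference solution. Hence
$$-2C_0\xi\le v_2+v_3\le-\Lambda\pi_2\xi/2.$$
This forces $\xi=0$ and efficiency. By Lemma 1, the SPE has type $z$.

By compactness, the conclusion of (b) therefore holds in all nearby games for histories whose length is at most the number of nodes. A history of that maximal length contains a cycle, so it reaches a private node after at least one step. Restarting there proves (b) by induction. □

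**Lemma 3.** *There are a game $r^\circ$ with $r^\circ_1=f^*$ on cells, a neighborhood $\mathcal N$ of $(r^\circ,\gamma_0)$, a linear form $\ell$ with positive coefficients, and constants $w_0$ and $c,\delta>0$ such that the following holds for $(r,\gamma)\in\mathcal N$, with $f$ the restriction of $r_1$ to cells.*

*(a) If an SPE has payoff $u$ with $\ell(u)>w_0$, there is a loose solution with $V_S\ne\varnothing$ that consists of player 1's continuation values in that SPE.*

*(b) If there is a $\delta$-tight solution with $V_S\ne\varnothing$, some SPE payoff satisfies $\ell(u)\ge w_0+c$.*

*Proof.* (a) Let $\mathcal C$ be the compact set of SPE of the base game whose first profile is at distance at least $\kappa$ from $\alpha^S$. Choose $m'<m_S$ above all other markers. By Lemma 1, $v_2+v_3$ is strictly negative on the compact part of $\mathcal C$ where $v_2\ge m'$. So $v_2+N_0(v_2+v_3)\le m'$ on $\mathcal C$ for some large $N_0$. Adding a small positive multiple of $v_1$ gives $\ell$, $w_0$ and $c$ with
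$$(1-\gamma_0)\max_{\mathcal C}\ell(v)<w_0<w_0+c<(1-\gamma_0)\,\ell(t_S,m_S,-m_S).$$

By compactness, in games close to the base game, every SPE with $\ell(u)>w_0$ is near $S$. Let $V_z$ collect player 1's values after histories that follow the scheme from $S$ to $z$. By Lemma 2, this is a loose solution.

(b) Take $\epsilon>0$ so small that the following modification $r^\circ$ stays inside the neighborhood used in (a). Lower every player's payoff from her own vetoes by $2\epsilon$. Lower player 1's payoff from exit against two tuning actions by $2\epsilon$. When all three tune, add $+\epsilon$ or $-\epsilon$ to player $i$'s payoff according to the tuning action of player $i+1$, cyclically.

Let $(r,\gamma)$ be close to $(r^\circ,\gamma_0)$, and let $\delta\ll\epsilon/G$. We show that the following values form a self-generating set.

*Punishment.* Players 2 and 3 exit, and player 1 plays a best response. This is a stage equilibrium. Its repetition has value close to $(-BT,-BT,-BT)$. We use it after every action outside the prescribed supports.

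*Tuning cube.* Let $\mathcal Q=(HT,0,0)+[-\epsilon,\epsilon]^3$. For each tuning profile $a$, define $w(a)$ by
$$r(a)+\gamma w(a)=r^\circ(a)+\gamma_0(HT,0,0).$$
Then $w(a)\in\mathcal Q$, and each player is indifferent between his tuning actions. Suitable mixing probabilities produce any point of $\mathcal Q$. Player 1's exit yields about $HT-2\epsilon$, and the other deviations yield far less than the corresponding coordinates of $\mathcal Q$.

*Nodes.* For $v\in V_z$, we generate $(v,m_z,-m_z)$. Play $(\alpha_1^z,x,y)$, with $x,y$ taken from the tight solution. After a cell $a$, promise $(w_a,m_{z\cdot a},-m_{z\cdot a})$. After $(\hat z,k,l)$, choose the promise so that this profile is worth $v$ to player 1, and so that each player $i\in\{2,3\}$ expects $m_{z,i}$ conditional on $(k,l)$. At the reference point this promise is the center of $\mathcal Q$, so here it lies in $\mathcal Q$.

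All players are indifferent on their supports. A veto of node $z$ yields about $m_{z,i}-2\epsilon$. Every other deviation is unprofitable because $B$ is large.

Self-generation at $S$ gives (b). □

### 5.3. A self-calibrating scheme

Our scheme has two distinguished cells, $\mathbf 0$ and $\mathbf 1$. Condition (1) is invariant under positive affine changes of $f$, with the corresponding change of values. We may therefore normalize $f(\mathbf 0)=0$ and $f(\mathbf 1)=1$. Four further cells have payoffs denoted by $\rho,\theta,\beta,\beta'$. Unless stated otherwise, every new block or isolated cell uses new rows, columns and layers.

There are four kinds of nodes. *Logic nodes* test membership in $\Omega$. *Calculators* supply exact constants. *Amplifiers* cancel the perturbations inside calculators. *Links* play a single cell in order to read its payoff.

#### Logic nodes

Matiyasevich's theorem says that every computably enumerable relation on positive integers is the projection of the zero set of an integer polynomial [21]. So there is a polynomial $P(n)$, with $n=(e,n_1,\dots,n_{d-1})$, such that program $e$ lists $(n_1,n_2,n_3)$ exactly when $P(n)=0$ for some positive integer values of the remaining variables. Let $\Psi(n)$ be the statement
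$$P(n)^2\ge1\quad\text{or}\quad(\theta,\gamma)\notin\mathrm{Sq}(n_1,n_2,n_3)\quad\text{or}\quad e\rho\ge1\quad\text{or}\quad(e+1)\rho\le1.$$
If $1/(e+1)<\rho<1/e$, then
$$\Psi(n)\text{ holds for all positive integer tuples } n\iff(\theta,\gamma)\in\Omega_e. \tag{5}$$
Let $\langle n\rangle$ be Cantor's polynomial bijection from such tuples to the positive integers. It is at least as large as each coordinate.

There are three logic nodes $Z,M,S$, with $t_Z=1$, $t_M=2$ and $t_S=3$. Each has a list of input nodes $z_1,z_2,\dots$ and a condition on numbers $u_0,u_1,\dots\in[0,1]$.

- $Z$ has input $Z$. Its condition is that $u_0=1$ or $u_1(1-u_0)=u_0$.
- $M$ has $d$ inputs equal to $Z$, followed by the input $M$. It requires $u_{d+1}(1+u_0)=u_0$ and $u_i\ge u_0$ for $1\le i\le d$. With $n=(1/u_1,\dots,1/u_d)$, it also requires $\langle n\rangle=1/u_0$ and $\Psi(n)$, with denominators cleared.
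- $S$ has input $M$. Its condition is that $u_0=0$ and $u_1=1$.

Each condition combines weak polynomial inequalities by "and" and "or". Replace an inequality $g\ge0$ by an equation $g-u^2=0$ in a new variable. Replace "and" by a sum of squares and "or" by a product. The condition becomes the solvability of one polynomial equation, and the new variables can be taken uniformly bounded.

Substitute $u_i=Y_i/\rho$ for all variables, and multiply by a power of $\rho$ exceeding the degree. Introduce a variable for each monomial in $Y$ of degree at least two, up to that degree. Introduce also a copy $Y_i'$ of every variable. The equation becomes a system that is affine in each of $Y$ and $Y'$: the copy equations $Y_i=Y_i'$, product equations $Y_k=Y_iY_j'$, and one affine equation in $Y$. When $\rho=0$, this system has the solution $Y=Y'=0$.

The node $z$ has a column for each $Y_i$, a *port* column and a spare column. Its layers are defined in the same way. Both $x^z$ and $y^z$ give probability $2/3$ to the port and split the remainder in proportions $1,2,4,\dots$. Thus distinct subsets have distinct probabilities. Identify
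$$Y_i=x_i-x_i^z,\qquad Y_i'=y_i-y_i^z,$$
and add the equations $x_{\rm port}=y_{\rm port}=2/3$ to the system.

We specify each row by a function that is affine in each of $x$ and $y$. Its values at pure actions are the *prescribed entries* $F_b$ of the cells $b$ in that row. The rows are:

- two copies of $t_z+Y_0$, with opposite signs;
- $t_z+Y_0+E$, for each equation $E=0$ of the system;
- for each input $z_i$, the function
$$3(1-y_{\rm port})\Big[t_z+Y_0-\tfrac49\big(f(b_i)+\gamma t_{z_i}+\gamma Y_i\big)\Big].$$

Rows of the last two kinds have sign $+1$. In a row of the last kind, $b_i$ is the cell in the port column and port layer. This cell is *live*: it has no prescribed entry, and its successor is $z_i$.

Suppose that all other cells $b$ of this row satisfy $f(b)+\gamma w_b=F_b$, and that both ports have probability $2/3$. Then the row is worth
$$t_z+Y_0+\tfrac{4\gamma}{9}\,(w_{b_i}-t_{z_i}-Y_i). \tag{6}$$

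#### The amplifier block and the targets

All amplifiers share one block, with rows $0,1,2$, columns $0,1,2$ and one layer. The cells of column 0 are $\mathbf 0,e_1,e_2$. For a large integer $N$, put
$$\lambda=\frac{2N}{2N-f(e_1)},\qquad\mu=\gamma^3\lambda,\qquad o=-\gamma(1-\lambda)N-\frac{f(e_2)}{\gamma}.$$
The other six cells have the prescribed entries shown in
$$\begin{pmatrix}h_0&1-N&-N\\h_1&1+N&N\\h_2&1-N+\gamma^2\lambda&-N\end{pmatrix}. \tag{7}$$
The entries $h_j$ will be determined below.

Let $\mathcal P$ be the set of all cells introduced so far. A *word* is a triple $(i,b,\mathbf 0)$ or $(i,\mathbf 0,\mathbf 1)$, where $i\in\{\mathbf 0,\mathbf 1\}$ and $b\in\mathcal P$. For a word $\omega$, put
$$g(\omega)=f(\omega_1)+\gamma f(\omega_2)+\gamma^2f(\omega_3).$$
Assign distinct integers $n(\omega,s)\ge2$ to the pairs consisting of a word and a sign. The *targets* are the following rational functions of $\gamma$ and the payoffs on $\mathcal P$:
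$$\frac{F_b-f(b)}{\gamma}\quad(b\text{ prescribed}),\qquad\tau_{\omega s}=\frac{\gamma^3}{3}+f(e_1)^{n(\omega,s)},\qquad\tau'_{\omega s}=(1+\gamma^2\lambda)\tau_{\omega s}.$$
Each target gets its own calculator. In logic nodes and amplifiers, the successor of a prescribed cell is the calculator of that cell's target.

Define a *base point* as follows. Set $\gamma=\gamma_0$, $\theta=1/2$ and $\rho=0$. Set $f=0$ on $e_1$, $e_2$ and the live cells. Set $f(b)=F_b-\gamma_0^4/2$ on prescribed cells. The values $\beta,\beta'\in(0,1)$ will be chosen in Lemma 4.

At the base point, $\lambda=1$, $o=0$ and $\mu=\gamma_0^3$, and every target lies in $(o,o+\mu)$. Fix $N$ so large that, at this point,
$$|f(b)|\le N+3\ \ (b\in\mathcal P),\qquad\gamma_0^2|g(\omega)|\le\gamma_0^2(N+4)<N. \tag{8}$$

#### Calculators

**Lemma 4.** *The base values of $\beta,\beta'$ can be chosen so that each target $h$ has a matrix of words $(\omega_{jk})$, with at least two columns, satisfying the following. Near the base point, the linear system*
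$$\sum_kx_k=1,\qquad\sum_kx_k\big(o+\mu g(\omega_{jk})\big)=v\quad\text{for all }j \tag{9}$$
*has a unique solution, and this solution has $x>0$ and $v=h$. Moreover, there is a constant $C_1$ such that $|v-h|\le C_1\Delta$ whenever $\sum_kx_k=1$ and the other equations hold up to error $\Delta$.*

*Proof.* Write $\varphi=(h-o)/\mu=P_h/Q_h$, with integer polynomials and $Q_h\ne0$ at the base point. There $0<\varphi<1$. These functions do not involve $\beta$ or $\beta'$.

Let the words in column 1 begin with $\mathbf 1$, and all others with $\mathbf 0$. Equation $j$ then reads
$$(v-o)/\mu=x_1+\gamma L_j(x).$$
Here $L_j$ can be any linear form with coefficients in $\{\gamma\}\cup\{f(b):b\in\mathcal P\}$. This set contains $0$, $1$, $\beta$ and $\beta'$.

Take $L_1=\beta\sum_kx_k$. Then $(v-o)/\mu=x_1+\gamma\beta$, and every further equation says $L_j(x)=\beta$. To impose an equality $L=L'$, add a slack column $k$ and the two equations $L+x_k=\beta$ and $L'+x_k=\beta$. Column 2 will occur in no further equation.

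Impose $x_3=\beta$ directly. By equalities, create columns with values $\beta\beta'$, $\beta'x_1$ and $\beta\beta'x_1$. Further equalities let us copy and add columns, and multiply a column by $\gamma$ or by $N+4+f(b)$. These multipliers are positive by (8).

Now consider the equation
$$Q_h\cdot(\beta\beta'x_1+\gamma\beta\cdot\beta\beta')=P_h\cdot\beta\beta'.$$
Expand the coefficients of $\beta\beta'x_1$ and $\beta\beta'$ as polynomials in the positive multipliers. Move negative terms across, and add $\beta\beta'$ to both sides. Each side can now be built as a column. Equate these two columns.

This forces $x_1=\varphi-\gamma\beta$, and hence $v=h$. The other columns are determined by their defining equations, with $x_2$ determined by $\sum_k x_k=1$.

The columns created by equalities are positive and $O(\beta')$. The slack columns equal $\beta-O(\beta')$, and $x_2=1-\varphi-O(\beta)$. So all coordinates are positive when $\beta'\ll\beta\ll1$. One choice serves the finitely many targets.

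Uniqueness means that the coefficient matrix has full column rank. It therefore has a bounded left inverse near the base point, which gives $C_1$. □

The calculator for $h$ has the columns of this matrix, one layer, and *two* copies of each row, with opposite signs. Each of its cells $a$ thus has a word $\omega$ and a sign $s$. The successor of $a$ is a new amplifier. We extend the base point by setting $f(a)=0$ on these cells.

#### Amplifiers and links

A *link* is a node whose block is one existing cell. A *chain* is a sequence of links, each leading to the next. Let $D$ be a large integer. For each pair $(\omega,s)$, create two chains.

- The first has sign $s$ at every link. It spells $\mathbf 0$, then $\omega$, then $D$ copies of $\mathbf 0$. It leads to the calculator of $\tau_{\omega s}$.
- The second has sign $-s$ at every link. It spells $\omega$, then $D$ copies of $\mathbf 0$. It leads to the calculator of $\tau'_{\omega s}$.

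Consider the amplifier of a cell $a$ with word $\omega$ and sign $s$. Its rows have signs $(s,s,-s)$. The cells $\mathbf 0$ and $e_1$ lead to the first chain. The cell $e_2$ leads to a new link with cell $a$ and sign $-s$, which leads to the second chain. This link replays $a$, and so measures $f(a)$.

The scheme is now complete, and it is finite. Calculators and logic nodes are private, because only one-cell links reuse their columns. Every cycle contains a calculator or a logic node.

Define the *ideal value* of a node as follows.

- For a logic node $z$, it is $t_z$.
- For a calculator, it is the target.
- For a link, it is the payoff of its cell plus $\gamma$ times the ideal value of its successor.
- For the amplifier of a cell $a$ with word $\omega$, it is
$$\bar v=\frac{o+\mu g(\omega)-f(a)}{\gamma}. \tag{10}$$

**Lemma 5.** *One can choose $D$ and $f^*$, with $\rho=0$ and $\theta\in(0,1)$, so that the ideal values at $(f^*,\gamma_0)$ are the numbers $t_z$ of a reference solution. Moreover, for all $(f,\gamma)$ near $(f^*,\gamma_0)$:*

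*(a) the ideal values of the non-logic nodes satisfy the first alternative of (1), with mixed actions continuous in $(f,\gamma)$;*

*(b) in every loose solution, every element of a calculator's set equals its target.*

*Proof.* **The ideal equations.** For links, (a) holds by definition. For calculators, (10) turns the row equations into (9).

For an amplifier, write $g=g(\omega)$ and $\tau=\tau_{\omega s}$. With ideal promises, its matrix of entries $f+\gamma w$ is (7), where
$$h_0=\gamma^2g+\gamma^{D+5}\tau,\qquad h_1=h_0+f(e_1),\qquad h_2=h_0+f(e_2)+\gamma f(a)+\gamma^{D+7}\lambda\tau.$$
Equating the three rows gives
$$x_0=\lambda,\qquad x_1=-\frac{f(e_2)+\gamma f(a)}{\gamma^2}-\gamma^{D+5}\lambda\tau,\qquad x_2=1-\lambda-x_1. \tag{11}$$
Their common value is $\lambda h_0+x_1-(1-\lambda)N$. The terms in $\tau$ cancel, leaving exactly (10). We ensure below that $x$ is positive.

Put
$$\nu_1=\frac{\bar v+N}{2N},\qquad\nu_2=-\frac1{\gamma^2\lambda},\qquad\nu_0=1-\nu_1-\nu_2.$$
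The $\nu$-weighted sum of each column of (7) equals $\bar v$. For columns 1 and 2 this is a direct computation. For column 0 it then follows from (11), since $x_0\ne0$.

By (8), $|\bar v|<N$ at the base point. So on a neighborhood of that point,
$$\nu_0>0,\qquad\nu_1>0,\qquad\nu_2<0,\qquad\sum_j|\nu_j|\le C_2.$$
Shrink this neighborhood so that Lemma 4 holds on it. The neighborhood, $C_1$ and $C_2$ do not depend on $D$.

**The reference point.** Within this neighborhood, choose $f^*(e_1)<0$ small, so that $\lambda^*$ is slightly below 1. Put $f^*(e_2)=-\gamma_0^2(1-\lambda^*)/2$. Then choose $D$ large. These choices make all probabilities in (11) positive and ensure that
$$C_1C_2\big(\gamma^D+2(1-\lambda^*)\big)<\tfrac12 \tag{12}$$
for $\gamma$ near $\gamma_0$. Both properties survive small perturbations of $f^*$.

We must also make the ideal values distinct. Fix $\gamma_0$, the normalization and $\rho=0$, and regard the ideal values as rational functions of the remaining payoffs.

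- The ideal value of an amplifier, or of the calculator of a prescribed cell, strictly decreases in the payoff of the cell it serves. Every other ideal value is nondecreasing in that payoff.
- For links and the remaining calculators, the ideal value is an affine function plus $\gamma_0^k\tau_{\omega s}$ or $\gamma_0^k\tau'_{\omega s}$. As a function of $f(e_1)$, its leading term at infinity determines $(\omega,s)$ and $k$. The pole at $2N$ distinguishes $\tau'$ from $\tau$. Two nodes with the same such data are links that replay different calculator cells, so their ideal values differ.
- The logic nodes have three distinct constant values, while all other ideal values are nonconstant.

So the rational functions are pairwise distinct. An arbitrarily small perturbation of $f^*$ makes their values distinct.

Since $\rho=0$, the point $Y=Y'=0$ solves each logic system. Together with (6), this shows that we have a reference solution, and (a) follows.

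**Contraction.** Take a loose solution. Let $\Delta<\infty$ be the supremum of the distances between elements of calculator sets and their targets, or 0 if these sets are empty.

At a link of sign $s$, condition (1) gives $sv\le s(f+\gamma w)$. So every value $v$ at the start of one of our chains of sign $s$, or at a replay link of sign $s$, satisfies
$$s(v-\text{ideal value})\le\gamma^D\Delta.$$

Let $v$ belong to an amplifier with row signs $(s,s,-s)$, and let $x$ be its mixed action. These signs agree with those of $s\nu_j$, so $sv\le s\sum_j\nu_jR_j$. Write $\bar w_{jk}$ for the ideal promises. The column identities give
$$\sum_j\nu_jR_j=\bar v+\gamma\sum_{j,k}\nu_jx_k(w_{jk}-\bar w_{jk}).$$
In column 0, the chain bounds have the required signs. Columns 1 and 2 lead to calculators and have total probability at most $2(1-\lambda^*)$. Hence
$$s(v-\bar v)\le\Delta':=C_2\big(\gamma^D+2(1-\lambda^*)\big)\Delta.$$

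Now let $v$ belong to a calculator, with mixed action $x$. For the copy of row $j$ with sign $s$, condition (1) and the last bound give
$$sv\le sR_j\le s\sum_kx_k\big(o+\mu g(\omega_{jk})\big)+\Delta'.$$
Both signs occur, so (9) holds up to error $\Delta'$. By Lemma 4 and (12), $\Delta\le C_1\Delta'\le\Delta/2$. Thus $\Delta=0$. □

**Lemma 6.** *Let $\delta>0$. For all $(f,\gamma)$ sufficiently close to $(f^*,\gamma_0)$ with $\rho>0$:*

*(a) if a loose solution has $V_S\ne\varnothing$, then $\Psi(n)$ holds for all $n$, and $V_M$ is infinite;*

*(b) if $\Psi(n)$ holds for all $n$, there is a $\delta$-tight solution with $V_S\ne\varnothing$.*

*Proof.* (a) By Lemma 5(b), every prescribed cell of a logic node is worth exactly its prescribed entry. The two copies of $t_z+Y_0$ therefore have equal values and opposite signs. This rules out the second alternative of (1).

So all rows equal $v$. The equations of the system hold, $v=t_z+Y_0$, and (6) gives $w_{b_i}=t_{z_i}+Y_i$. Put $X_z=(V_z-t_z)/\rho$. We have shown that each $u_0\in X_z$ satisfies the condition of $z$ with some $u_i\in X_{z_i}$.

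If $u_0\in X_Z$ and $0<u_0<1$, the condition gives $u_1\in X_Z\cap(0,1]$ with $1/u_1=1/u_0-1$. This descent must stop, and it can stop only at 1. So every positive element of $X_Z$ is the reciprocal of an integer.

Since $V_S\ne\varnothing$, we have $1\in X_M$. If $1/k\in X_M$, then $\Psi$ holds for the tuple with $\langle n\rangle=k$, and $1/(k+1)\in X_M$. Induction proves (a).

(b) Give each non-logic node its ideal value. Put $V_S=\{t_S\}$, and put $V_z=\{t_z+\rho/k:k\ge1\}$ for $z=Z,M$. Each logic condition has uniformly bounded witnesses, so $Y=O(\rho)$ uniformly in $k$. Together with Lemma 5(a), this gives a $\delta$-tight solution. □

### 5.4. Proof of the main theorem

Apply Lemma 3 to the scheme and reference solution of Lemma 5. Multiply each player's payoffs by the corresponding coefficient of $\ell$. This preserves equilibria and the normalized function $f$, and turns $\ell$ into the total payoff.

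Choose a rational open box $O\ni r^\circ$ and an open interval $I\ni\gamma_0$ such that Lemmas 3 and 6 apply on $O\times I$, with $(\theta(r),\gamma)\in(0,1)^2$ there. The normalization is close to the identity on this set, so tightness carries over to unnormalized payoffs.

Given $\Omega$, take a sufficiently large index $e$ with $\Omega=\Omega_e$, and put
$$O_\Omega=\{r\in O:\ 1/(e+1)<\rho(r)<1/e\}.$$
Point 1 follows from Lemmas 3 and 6 and from (5). Point 2 follows from Lemmas 3(a) and 6(a).

For point 3, recall that $\rho(r^\circ)=0$. The parameters $\rho$ and $\theta$ can be varied independently by changing two payoff entries. So for every $e$ beyond a fixed bound, $\theta(O_\Omega)$ contains a fixed interval $I'$ around $\theta(r^\circ)$. A rational ball inside $O_\Omega$ is found by enumeration, since containment is decidable [22]. □

## 6. Extension: public correlation

Suppose now that a uniform public signal is drawn before each period. An automaton may use it to choose its initial state and its transitions. Let $U^c(r,\gamma)$ be the set of SPE payoffs.

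Let $B_\gamma(X)$ be the set of Nash equilibrium payoffs of the games $(1-\gamma)r+\gamma w$ with all $w(a)\in X$. The set $U^c(r,\gamma)$ is compact and convex. It is the largest bounded fixed point of $\operatorname{co}B_\gamma$, and the iterates $X_k=(\operatorname{co}B_\gamma)^k(\operatorname{co}r(A))$ decrease to it [2,3].

A *numerical algorithm* is one that may request rational approximations to its real inputs, with any strict error bound. It is correct at an input if it halts with a correct output for all valid replies.

**Theorem 2.** *Fix finite action sets for any number of players, and allow public correlation.*

1. *For every $r$ and all but countably many $\gamma$, payoffs of exact finite-automaton SPE are dense in $U^c(r,\gamma)$.*
2. *At almost every $(r,\gamma)$, the correspondence $U^c$ is continuous, and a single numerical algorithm approximates it to any requested Hausdorff distance.*

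*Proof.* We add an inward shift to the monotonicity argument of [2]. Let $\gamma'<\gamma$ and $X=U^c(r,\gamma')$. Choose $b$ in the relative interior of $X$, and put
$$X(t)=(1-t)X+tb,\qquad\zeta=\frac{\gamma'(1-\gamma)}{\gamma(1-\gamma')}<1.$$
Take $0<t\le\gamma(1-\zeta)$. An extreme point $v$ of $X$ is generated at $\gamma'$ by a mixed profile and promises $w(a)\in X$. Define
$$w'(a)=(1-\zeta-t/\gamma)v+\zeta w(a)+(t/\gamma)b\in X(t/\gamma).$$
The game $(1-\gamma)r+\gamma w'$ is a positive affine transform of $(1-\gamma')r+\gamma'w$. So the same mixed profile is an equilibrium, now with payoff $(1-t)v+tb$. Hence $X(t)\subseteq\operatorname{co}B_\gamma(X(t/\gamma))$.

The compact set $X(t/\gamma)$ lies in the relative interior of $X(t)$. So some polytope $\Pi$ lies between them, and $\Pi\subseteq\operatorname{co}B_\gamma(\Pi)$. Write each vertex as a finite lottery over points of $B_\gamma(\Pi)$. These points are the states of an exact equilibrium automaton that can deliver every payoff in $\Pi$.

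Letting $t\to0$ shows that $U^c(r,\gamma')$ lies in the closure of the finite-automaton SPE payoffs at $\gamma$. In particular, $U^c(r,\cdot)$ is increasing. Its support functions in rational directions have countably many jumps in total. At every other $\gamma$, the sets $U^c(r,\gamma')$ with $\gamma'<\gamma$ have a union dense in $U^c(r,\gamma)$. This proves point 1.

Let $F_k$ be the set of payoffs of exact equilibrium automata with at most $k$ states. Then $F_k\subseteq U^c\subseteq X_k$. Both bounds are semialgebraic over $\mathbb Q$, jointly in $(r,\gamma)$.

Given a rational $\epsilon>0$, search for an integer $k$, a finite rational set $Y$ and a rational open box around the input, such that throughout the box $X_k$ lies within $\epsilon$ of $Y$ and $Y$ lies within $\epsilon$ of $F_k$. This condition is decidable, because the first-order theory of the reals is [22]. It certifies that $Y$ approximates $U^c$ throughout the box.

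A semialgebraic condition over $\mathbb Q$ that holds at a point with algebraically independent coordinates holds near that point. So the search succeeds, for every $\epsilon$, at each such point where the density in point 1 holds. The set of inputs where it always succeeds is a $G_\delta$, and it has full measure by Fubini's theorem. The certificates also prove continuity there. □

## 7. Applications

We return to games without public correlation. Fix any $\gamma_0\in(0,1)$, and take the three-player action sets, $I$, $w_0$ and $c$ from Theorem 1.

### 7.1. Sensitivity to payoffs and patience

**Corollary 1.** *(a) There is a set of stage-games of positive Lebesgue measure at each of which $U(\cdot,\gamma)$ is discontinuous, for every $\gamma\in I$.*

*(b) There are a nonempty open set of stage-games $r$ and a positive-measure subset of $I$ at each point of which $U(r,\cdot)$ is discontinuous.*

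*Proof.* Every interval contains an effectively closed, nowhere dense set $\Gamma$ of positive measure, such as a Smith–Volterra–Cantor set with rational endpoints.

For (a), take $\Gamma\subset I'$ and $\Omega=\Gamma\times(0,1)$. The gradient of $\theta$ does not vanish, so $\{r\in O_\Omega:\theta(r)\in\Gamma\}$ has positive measure and empty interior. On this set $W\ge w_0+c$, while on the rest of $O_\Omega$ we have $W\le w_0$.

For (b), take $\Gamma\subset I$ and $\Omega=(0,1)\times\Gamma$. □

Section 8.3 of [1] proposes studying cooperation by following the equilibrium set as $\gamma$ varies. By Theorem 1, within $I$ the discount factors that support a high total payoff can form any effectively closed set, and small changes in payoffs need not alter that set.

### 7.2. Limits on algorithms

**Corollary 2.** *(a) No numerical algorithm approximates $W$ within $c/3$ for almost every $(r,\gamma)$. The same holds for almost every $r$ at any fixed $\gamma\in I$.*

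*(b) Fix a rational $\gamma\in I$. No algorithm, given a rational ball of stage-games, distinguishes the case where $W\ge w_0+c$ throughout the ball from the case where $W\le w_0$ throughout the ball.*

*Proof.* (a) Such an algorithm would be correct at some point of the positive-measure set in Corollary 1(a). Its finitely many replies there remain valid on a neighborhood. That neighborhood contains a nonempty open set on which $W\le w_0$, and on that set the output is wrong.

(b) Given a Turing machine, consider a program that lists all squares if the machine halts and lists nothing otherwise. Then $\Omega$ is empty in the first case and is $(0,1)^2$ in the second. The ball in point 3 of Theorem 1 gives a reduction from the halting problem. □

The same conclusions hold for approximating $U$ in Hausdorff distance, with a smaller constant. They do not conflict with algorithms for $\epsilon$-equilibria, which relax the incentive constraints.

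### 7.3. Finite automata

**Corollary 3.** *On a nonempty open set of pairs $(r,\gamma)$, every exact finite-automaton SPE has total payoff at most $W(r,\gamma)-c$.*

*Proof.* Take $\Omega=(0,1)^2$. A finite automaton has finitely many continuation values, so points 1 and 2 of Theorem 1 apply on $O_\Omega\times I$. □

Thus the incentive error in the approximation theorem of Kalai and Stanford [6] cannot be removed by assuming generic payoffs and a generic discount factor.

## 8. Conclusion and future work

A three-player repeated game can measure and cancel perturbations of its own payoffs. Without public correlation, this makes undecidability persist on open sets of games and makes discontinuity occur on sets of positive measure. With public correlation, the equilibrium payoff set is continuous and computable almost everywhere. The distinction drawn in [1] between the two settings therefore reflects a real difference in what can be computed.

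Our games are very large, and their size depends on $\gamma_0$. The interval $I$, the open sets and the gap $c$ are small, and we have not estimated them. The results do not address the limit $\gamma\to1$ in a fixed game.

We use the third player both to pin down continuation values and to multiply probabilities. Whether discontinuity on a set of positive measure occurs with two players, or with pure strategies only, is left open.
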